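\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sech}{sech}

\title{The probability of zero magnetization in the zero-field multi-species spin glass on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

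\begin{document}
\maketitle

\begin{abstract}
We consider the multi-species mean-field Ising spin glass on the Nishimori line, with Gaussian couplings and no external field. We ask how likely it is, on average over the disorder, that every species has zero magnetization. We prove that, to exponential order, this probability equals $(\E\sqrt{L_N})^2$, where $L_N$ is the normalized partition function of the model with centered couplings. The average is carried by samples in which zero magnetization has no extensive free energy cost. Ellipticity is not required, and both statements hold for finite mixtures of even $p$-spin interactions. For pair interactions the rate is given by a finite-dimensional variational principle.
\end{abstract}

\textbf{keywords}: Multi-species spin glass, Nishimori line, large deviations, rare samples

\section{Introduction}
This paper concerns the rare events in which the order parameter of the multi-species spin glass on the Nishimori line fails to concentrate. Alberici, Camilli, Contucci and Mingione \cite{ACCM} proved concentration of the magnetization in this model under a small perturbation, computed the pressure in the elliptic case and located the ferromagnetic transition. The pressure has since been obtained without ellipticity \cite{DBM,Reeves}. In zero field the ordered phase consists of opposite ferromagnetic states. We ask for the probability of finding the system half way between them, at magnetization $\bm=0$, in the quenched state $\E\langle\cdot\rangle_N$. This is the state in which the Nishimori identities hold. In the language of inference, we ask for the probability that a posterior sample is orthogonal to the signal in every species.

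Several neighbouring questions have been answered. For one species, exponential tail bounds with an unspecified rate follow from the Franz--Parisi potential \cite{EKJ}, and Gaussian fluctuations are studied in \cite{CLT}. For convex models, Chen and Issa \cite{ChenIssa} proved a large deviation principle for the magnetization in a \emph{typical} sample. Such a principle does not answer our question, because exponentially rare samples may dominate the average. This effect has been seen numerically for overlap tails \cite{PRT}. Here it changes the rate by at least a factor of two (Remark \ref{rem:typical}). To our knowledge the averaged rate was not known in the ordered phase, even for one species.

Our main result is Theorem \ref{thm:main}, which states that in zero field
\begin{equation}\label{eq:intro}
\E\langle\ind(\bm=0)\rangle_N=\big(\E\sqrt{L_N}\big)^2e^{o(N)} .
\end{equation}
Here $L_N$ is the partition function with centered couplings, divided by its mean. The proof shows that, once two replicas are conditioned to be orthogonal, it does not matter to exponential order whether they share the same disorder. Its main new ingredient is Lemma \ref{lem:orth}, which produces orthogonal states from log-concavity of the disorder and a symmetry whose square is $-1$. Log-concavity of the disorder conditioned on a spin configuration was exploited in \cite{AL,CCM}. Our last step uses identities of Ghirlanda--Guerra type for coupled systems, in the spirit of \cite{ChenPan}.

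The right side of \eqref{eq:intro} is a familiar object. Parisi-type formulas for fractional moments are proved in \cite{Tal,CGKLM} for one species and in \cite[Proposition 4]{CCM} for several. Their replica symmetric region was studied with the replica method in \cite{Kondor,PR}. To make \eqref{eq:intro} explicit, we verify in Theorem \ref{thm:rate} that for pair interactions the moment of order $1/2$ is replica symmetric.

Section \ref{sec:def} defines the model and collects some tools. Section \ref{sec:int} introduces an interpolation between two coupled systems and derives its sum rule. Section \ref{sec:sol} contains the main results, and Section \ref{sec:con} discusses their meaning in inference. Appendix \ref{app:A} proves the lemma on orthogonal states, and Appendix \ref{app:B} contains the one-species computation.

\section{Definitions and basic properties}\label{sec:def}
The $N$ sites are divided into species $\Lambda_1,\dots,\Lambda_K$ of sizes $N_r=\alpha_rN$. The form factors $\alpha_r>0$ are fixed, and $N$ runs over the integers for which all the $N_r$ are even, so that zero magnetization is possible. For $\sigma,\tau\in\Sigma_N=\{-1,1\}^N$ the vectors $\bm(\sigma)$ and $\bq(\sigma,\tau)$ have components
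\[
m_r(\sigma)=\frac1{N_r}\sum_{i\in\Lambda_r}\sigma_i,\qquad q_r(\sigma,\tau)=\frac1{N_r}\sum_{i\in\Lambda_r}\sigma_i\tau_i .
\]
Let $\mu$ be a symmetric $K\times K$ matrix with non-negative entries. Nothing is assumed about the signs of its eigenvalues. Set
\[
\hat\alpha=\mathrm{diag}(\alpha_1,\dots,\alpha_K),\qquad\Delta=\hat\alpha\mu\hat\alpha,\qquad\xi(\bq)=\tfrac12(\bq,\Delta\bq).
\]
In the model of \cite{ACCM}, each pair $(i,j)\in\Lambda_r\times\Lambda_s$ has an independent Gaussian coupling with mean and variance $\mu_{rs}/2N$. In zero field the Hamiltonian is therefore
\begin{equation}\label{eq:H}
-H_N(\sigma)=X(\sigma)+N\xi(\bm(\sigma)),\qquad \E X(\sigma)X(\tau)=N\xi(\bq(\sigma,\tau)),
\end{equation}
with $X$ a centered Gaussian field. We denote its Gibbs average by $\langle\cdot\rangle_N$ and define
\[
w_N=\langle\ind(\bm=0)\rangle_N,\qquad L_N=2^{-N}\sum_\sigma e^{X(\sigma)-N\xi(\mathbf 1)/2}.
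\]

Up to and including Theorem \ref{thm:main}, we only use that $\xi$ is an \emph{even mixture}: a polynomial with non-negative coefficients whose monomials have positive even total degree. Then \eqref{eq:H} is a mixed $p$-spin model on the Nishimori line. We realize $X(\rho)=X(g,\rho)$ in the usual way, as a linear function of a family $g$ of standard Gaussian tensors of even order.

Let $\mathbb G$ be the group of signed permutations of the sites that preserve each species. It acts orthogonally on tensors, and $X(Ug,U\rho)=X(g,\rho)$ for $U\in\mathbb G$. The element $-1$ acts trivially on $g$. Throughout, $C$ denotes constants independent of $N$, and ``with high probability'' means with probability tending to one.

\subsection{Planting and log-concavity}
Let $G\propto e^{X}$ be the Gibbs measure of the centered field, and put $w(\sigma)=G\{\tau:\bq(\sigma,\tau)=0\}$. Under the measure $e^{X(\sigma)-N\xi(\mathbf 1)/2}d\PP$, the field $X$ acquires the mean $N\xi(\bq(\sigma,\cdot))$. The gauge transformation $\tau_i\mapsto\sigma_i\tau_i$ then turns it into $-H_N$. Averaging over $\sigma$ gives the Nishimori identity
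\begin{equation}\label{eq:plant}
\E f(w_N)=\E\Big[L_N\sum_\sigma G(\sigma)f(w(\sigma))\Big]
\end{equation}
for bounded measurable $f$. In particular $\E w_N=\E[L_N\,G^{\otimes2}(\bq=0)]$.

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. A \emph{log-concave tilt} is a probability measure $\nu=e^{-\Psi}\gamma$ with $\Psi$ finite and convex. There is a unique gradient of a convex function, the Brenier map $T$, that pushes $\gamma$ to $\nu$. Caffarelli's theorem \cite{Caf} says that $T$ is $1$-Lipschitz. Hence every $\ell$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:conc}
\nu(|f-\nu(f)|\ge u)\le2e^{-u^2/2\ell^2}.
\end{equation}

\begin{lemma}[Regularity]\label{lem:reg}
Let $\Theta(g,\rho)$ be the field of an even mixture, and let $\nu$ be a log-concave tilt for which $\Psi$ is $C\sqrt N$-Lipschitz. Then $\nu(\max_\rho\Theta(\rho)^2)\le CN^2$. Moreover, for $\eps$ small enough, outside an event of $\nu$-probability at most $\exp(-N\eps^{-1/3})$,
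\begin{equation}\label{eq:reg}
|\Theta(\rho)-\Theta(\rho')|\le\eps^{1/4}N\quad\text{whenever $\rho,\rho'$ differ in at most $\eps N$ sites.}
\end{equation}
\end{lemma}
\begin{proof}
Integration by parts gives $|\nu(g)|=|\nu(\nabla\Psi)|\le C\sqrt N$. As linear forms in $g$, $\Theta(\rho)$ has norm at most $C\sqrt N$ and $\Theta(\rho)-\Theta(\rho')$ has norm at most $C\sqrt{\eps N}$. Their means are thus bounded by $CN$ and $C\sqrt\eps N$. Both claims follow from \eqref{eq:conc} and a union bound over at most $4^N$ terms.
\end{proof}

If $|\bq(\sigma,\tau)|_\infty\le\eps$, one can make $\bq(\sigma,\tau)=0$ by flipping at most $\eps N$ spins of $\tau$. Fix a rule for doing so and call it \emph{rounding}. Each pair has at most $\sum_{j\le\eps N}\binom Nj$ preimages. So, when the fields in the Hamiltonian satisfy \eqref{eq:reg}, rounding a set of such pairs reduces its product Gibbs weight by a factor of at most $e^{N\omega(\eps)}$, where $\omega(\eps)\to0$ as $\eps\to0$.

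\section{Two-system interpolation and sum rule}\label{sec:int}
By \eqref{eq:plant}, $\E w_N$ involves two orthogonal replicas in the same disorder. We gradually give each of them a disorder of its own.

\begin{definition}[Interpolating model]
Let $X,Y^1,Y^2$ have covariance $N\xi(\bq)$ and let $W^1,W^2$ have covariance $N\xi(\bq)^2$. The five fields are independent, and $g$ denotes all their Gaussian coefficients. For $t,\eta\in[0,1]$ and $a=1,2$ set
\[
X^a=\sqrt t\,X+\sqrt{1-t}\,Y^a+\sqrt\eta\,W^a,\quad Z_a=\sum_\rho e^{X^a(\rho)},\quad G_a=\frac{e^{X^a}}{Z_a},\quad L^{(a)}=\frac{Z_a}{\E Z_a},
\]
\[
A_N(t,\eta)=\E\Big[\sqrt{L^{(1)}L^{(2)}}\;G_1\otimes G_2(\bq=0)\Big].
\]
We denote by $\PP^*$, with expectation $\E^*$, the law of $(g,\sigma,\tau,\sigma',\tau')$ given by
\[
A_N^{-1}\sqrt{L^{(1)}L^{(2)}}\;\ind(\bq(\sigma,\tau)=0)\,G_1(\sigma)G_2(\tau)\,G_1(\sigma')G_2(\tau')\,\gamma(dg).
\]
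\end{definition}

Only the pair $(\sigma,\tau)$ is constrained. The replicas $\sigma'$ and $\tau'$ are free.

\begin{proposition}[Sum rule]
For $\eta\in(0,1]$,
\begin{equation}\label{eq:sum}
\frac1N\log\E w_N=\frac2N\log\E\sqrt{L_N}+\int_0^1R_N(t,\eta)\,dt+\mathcal O\Big(\eta+\frac{\log N}N\Big),
\end{equation}
with remainder
\[
R_N(t,\eta)=\tfrac14\E^*\xi(\bq(\sigma',\tau'))-\E^*\xi(\bq(\sigma,\tau')).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:plant}, $A_N(1,0)=\E w_N$. At $t=\eta=0$ the two systems are independent, and gauge invariance gives $\E[\sqrt{L_N}\,G(\sigma)]=2^{-N}\E\sqrt{L_N}$. Hence
\[
A_N(0,0)=\big(\E\sqrt{L_N}\big)^2\prod_r2^{-N_r}\binom{N_r}{N_r/2},
\]
and the product lies in $[(N+1)^{-K},1]$.

Up to a normalization that does not depend on $t$, $A_N$ is the sum over orthogonal pairs of $\E[e^{X^1(\sigma)+X^2(\tau)}(Z_1Z_2)^{-1/2}]$. The covariances are $\mathcal O(N)$, so Gaussian integration by parts gives $|\partial_\eta\log A_N|\le CN$. The parameter $t$ enters only through the cross covariance $\E X^1(\rho)X^2(\rho')=tN\xi(\bq(\rho,\rho'))$. Therefore
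\[
\frac{\partial_t\log A_N}{N}=\E^*\Big[\xi(\bq(\sigma,\tau))-\tfrac12\xi(\bq(\sigma,\tau'))-\tfrac12\xi(\bq(\sigma',\tau))+\tfrac14\xi(\bq(\sigma',\tau'))\Big].
\]
The first term vanishes. The next two are equal, by exchanging the systems.
\end{proof}

We shall not use any sign of the remainder. We show that it vanishes, using the following structure.

\begin{lemma}[Conditional law of the disorder]\label{lem:cond}
Fix $\sigma,\tau$ with $\bq(\sigma,\tau)=0$, and let $\nu$ be the law of $g$ under $\PP^*$ given $(\sigma,\tau)$. Then $\nu$ is a log-concave tilt whose $\Psi$ is $C\sqrt N$-Lipschitz. Moreover, there are $U\in\mathbb G$ with $U^2=-1$ and an orthogonal involution $V$ preserving $\nu$ such that
\begin{equation}\label{eq:swap}
G_2(Vg;\rho)=G_1(g;U\rho)\qquad\text{for all }g,\rho.
\end{equation}
\end{lemma}
\begin{proof}
Up to a constant, $\Psi=\frac12\log Z_1+\frac12\log Z_2-X^1(\sigma)-X^2(\tau)$. This is convex and $C\sqrt N$-Lipschitz.

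In each species, match the sites $i$ where $\sigma_i=\tau_i$ with the equally many sites $j$ where $\sigma_j=-\tau_j$. In each resulting coordinate plane, let $U$ be the quarter turn taking $(\sigma_i,\sigma_j)$ to $(\tau_i,\tau_j)$. Then $U\in\mathbb G$, $U^2=-1$, $U\sigma=\tau$ and $U\tau=-\sigma$.

Let $V$ act on $g$ by applying $U$ and exchanging the labels $1$ and $2$. Since all tensors have even order, $V^2=1$. We have $X^2(Vg,U\rho)=X^1(g,\rho)$ and $X^1(Vg,U\rho)=X^2(g,\rho)$, and all fields are even in $\rho$. This gives \eqref{eq:swap}. It also shows that $V$ exchanges $Z_1$ with $Z_2$ and $X^1(\sigma)$ with $X^2(\tau)$, so it preserves $\Psi$.
\end{proof}

\begin{remark}\label{rem:trans}
The group $\mathbb G$ preserves $\PP^*$ and acts transitively on the pairs with $\bq=0$. So a $\mathbb G$-invariant function of $(g,\sigma,\tau,\sigma',\tau')$ has the same law whether or not we condition on $(\sigma,\tau)$.
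\end{remark}

\section{Solution of the problem}\label{sec:sol}
Three lemmas lead to the main theorem. The first is a general statement about random Gibbs measures, proved in Appendix \ref{app:A}.

\begin{lemma}[Orthogonal states]\label{lem:orth}
For each $N$, let $\nu$ be a log-concave tilt on a Euclidean space of any dimension, invariant under an orthogonal involution $V$. Let $U\in\mathbb G$ satisfy $U^2=-1$. Let $\cH(g,\rho)$ be $C\sqrt N$-Lipschitz in $g$ for every $\rho\in\Sigma_N$, and let $\cG_g\propto e^{\cH(g,\cdot)}$ be its Gibbs measure. Then for every $\eps>0$, with high $\nu$-probability,
\[
\cG_g\otimes\cG_{Vg}\big\{(\rho,\rho'):|\bq(\rho,U\rho')|_\infty\le\eps\big\}\ge e^{-\eps N}.
\]
\end{lemma}

The Hamiltonian $\cH$ need not be related to $\nu$. We use this freedom to show that the free replica $\tau'$ resembles the constrained replica $\tau$, as seen by the private fields of the \emph{other} system.

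\begin{lemma}[Exchange]\label{lem:exch}
Fix $t$ and $\eta$. Let $\Theta$ be $Y^1$ or $W^1$, and let $e_N=\E^*\Theta(\tau)/N$. Then $\E^*|\Theta(\tau')/N-e_N|\to0$.
\end{lemma}
\begin{proof}
Write $D(\rho)=|\Theta(\rho)/N-e_N|$, and take $\nu,U,V$ from Lemma \ref{lem:cond}. By Remark \ref{rem:trans} and \eqref{eq:conc}, for every $\delta>0$,
\begin{equation}\label{eq:tail}
\PP^*(D(\tau)>\delta)\le2e^{-\delta^2N/C}.
\end{equation}
By Lemma \ref{lem:reg}, $D(\tau')$ is bounded in $L^2$. So if the claim fails, there is $\delta>0$ such that $\PP^*(D(\tau')\ge3\delta)\ge\delta$ along a subsequence. We work on this subsequence and contradict \eqref{eq:tail}.

Introduce the penalty $P(g,\rho)=N(3\delta-D(\rho))_+$ and set $\cH=X^2-P$. Its Gibbs measure is
\[
\cG_g(\rho)=\frac{G_2(g;\rho)e^{-P(g,\rho)}}{z(g)},\qquad z(g)=\sum_\rho G_2(g;\rho)e^{-P(g,\rho)}\ge G_2(D\ge3\delta).
\]
The function $\log z$ is $C\sqrt N$-Lipschitz, and $\nu(z\ge\delta/2)\ge\delta/2$. By \eqref{eq:conc} and the invariance of $\nu$, both $z(g)$ and $z(Vg)$ exceed $e^{-N^{3/4}}$ with high probability.

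Fix a small $\eps\le\min(\delta/2,\delta^4)$. By \eqref{eq:swap}, $\cG_{Vg}(\rho')\le G_1(g;U\rho')/z(Vg)$. Lemma \ref{lem:orth} therefore gives, with high probability,
\[
\sum_{\rho^1,\rho^2}G_1(\rho^1)G_2(\rho^2)\,e^{-P(g,\rho^2)}\,\ind(|\bq(\rho^1,\rho^2)|_\infty\le\eps)\ge2e^{-2\eps N}.
\]
The terms with $D(\rho^2)\le2\delta$ contribute at most $e^{-\delta N}\le e^{-2\eps N}$. We discard them and round the remaining pairs. By Lemma \ref{lem:reg}, rounding changes $D(\rho^2)$ by at most $\delta$, with high probability. Hence
\begin{equation}\label{eq:many}
G_1\otimes G_2\big\{\bq(\rho^1,\rho^2)=0,\ D(\rho^2)>\delta\big\}\ge e^{-N(2\eps+\omega(\eps))}
\end{equation}
with high probability under $\nu$. By Remark \ref{rem:trans}, the same holds under $\PP^*$.

Under $\PP^*$ and given $g$, the pair $(\sigma,\tau)$ has law $G_1\otimes G_2(\,\cdot\,|\,\bq=0)$. So \eqref{eq:many} implies $\PP^*(D(\tau)>\delta)\ge\frac12e^{-N(2\eps+\omega(\eps))}$ for large $N$. For $\eps$ small enough this contradicts \eqref{eq:tail}.
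\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
For fixed $t\in(0,1)$ and $\eta>0$, we have $R_N(t,\eta)\to0$.
\end{lemma}
\begin{proof}
Set $a=\xi(\bq(\sigma,\tau'))$ and $b=\xi(\bq(\sigma',\tau'))$. Let $(\Theta,\kappa,p)$ be $(Y^1,\sqrt{1-t},1)$ or $(W^1,\sqrt\eta,2)$. The density of $(g,\sigma,\tau,\tau')$ depends on $\Theta$ only through the factor $e^{X^1(\sigma)}Z_1^{-1/2}$. For any function $f$ of $a$, Gaussian integration by parts gives
\[
\frac1N\E^*[f\,\Theta(\tau')]=\kappa\,\E^*\big[f\,(a^p-\tfrac12b^p)\big],\qquad
e_N=-\frac\kappa2\E^*\xi(\bq(\sigma',\tau))^p=-\frac\kappa2\E^*a^p .
\]
The second formula uses $\bq(\sigma,\tau)=0$ and the symmetry between the systems. Since $\kappa>0$, Lemma \ref{lem:exch} yields, for bounded $f$,
\[
\E^*[fb^p]=2\E^*[fa^p]+\E^*f\;\E^*a^p+o(1),\qquad p=1,2.
\]
Choosing $(f,p)=(1,2)$ and then $(f,p)=(a,1)$, we get
\[
\E^*b^2=3\E^*a^2+o(1),\qquad\E^*[ab]=2\E^*a^2+(\E^*a)^2+o(1).
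\]
Consequently
\[
0\le\E^*(b-2a)^2=-\E^*a^2-4(\E^*a)^2+o(1).
\]
Thus $\E^*a^2\to0$, and then $\E^*b^2\to0$.
\end{proof}

\begin{theorem}[Probability of zero magnetization]\label{thm:main}
Consider the zero-field model \eqref{eq:H}, with $\xi$ any even mixture. Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\Big(\log\E w_N-2\log\E\sqrt{L_N}\Big)=0 .
\end{equation}
Moreover, for every $\eps>0$,
\begin{equation}\label{eq:rare}
\lim_{N\to\infty}\frac{\E[w_N\,\ind(w_N\ge e^{-\eps N})]}{\E w_N}=1 .
\end{equation}
\end{theorem}
\begin{proof}
In the sum rule \eqref{eq:sum}, let $N\to\infty$, using Lemma \ref{lem:dec} and dominated convergence. Then let $\eta\to0$. This proves \eqref{eq:main}.

For \eqref{eq:rare} take $t=1$ and $\eta=0$, so that $G_1=G_2=G$. Apply Lemma \ref{lem:orth} to $\cH=X$, with a parameter much smaller than $\eps$. Together with \eqref{eq:swap}, rounding and Remark \ref{rem:trans}, it shows that $G^{\otimes2}(\bq=0)\ge e^{-\eps N/2}$ with high $\PP^*$-probability. Given such a $g$, the law of $\sigma$ is $G(\sigma)w(\sigma)/G^{\otimes2}(\bq=0)$. This law gives mass at most $e^{-\eps N/2}$ to $\{w(\sigma)<e^{-\eps N}\}$. Hence $\PP^*(w(\sigma)\ge e^{-\eps N})\to1$. By \eqref{eq:plant}, this probability is the ratio in \eqref{eq:rare}.
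\end{proof}

We now return to pair interactions and compute the rate. With $z\sim\mathcal N(0,1)$ and $v\ge0$, define
\[
\chi(v)=\frac v2-2\log\E\sqrt{\cosh(z\sqrt v)},\qquad
F(v)=\frac{\E\big[\tanh^2(z\sqrt v)\sqrt{\cosh(z\sqrt v)}\big]}{\E\sqrt{\cosh(z\sqrt v)}} .
\]
One has $\chi'=F/4$ and $F(v)=v-\frac32v^2+\mathcal O(v^3)$. The function $F$ is increasing, because the densities proportional to $\sqrt{\cosh y}\,e^{-y^2/2v}$ have a monotone likelihood ratio in $y^2$. In particular $\chi$ is convex. Iterating from $\bx=\mathbf 1$ shows that the consistency equation
\begin{equation}\label{eq:fix}
x_r=F\big((\hat\alpha^{-1}\Delta\bx)_r\big),\qquad r=1,\dots,K,
\end{equation}
has a largest solution $\bar\bx\in[0,1)^K$. We put $\bar\bv=\hat\alpha^{-1}\Delta\bar\bx$. If $\sqrt{\cosh}$ is replaced by $\cosh$, \eqref{eq:fix} becomes the zero-field consistency equation of \cite{ACCM}.

\begin{theorem}[The rate]\label{thm:rate}
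Let $\xi(\bq)=\frac12(\bq,\Delta\bq)$, with $\mu$ symmetric and entrywise non-negative. In zero field,
\[
\lim_{N\to\infty}-\frac1N\log\E\langle\ind(\bm=0)\rangle_N=I(\mu):=\sum_{r=1}^K\alpha_r\chi(\bar v_r)-\frac{(\bar\bx,\Delta\bar\bx)}8 .
\]
Equivalently,
\begin{equation}\label{eq:var}
I(\mu)=\sup_{\bx\in[0,1]^K}\ \inf_{\bv\in\mathbb R^K_{\ge0}}\Big\{\frac{(\bx,\Delta\bx)}8+\sum_r\alpha_r\Big(\chi(v_r)-\frac{x_rv_r}4\Big)\Big\}.
\end{equation}
The rate is positive if and only if the spectral radius of $\hat\alpha^{-1}\Delta$ exceeds $1$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} it suffices to find the limit of $\phi_N=-\frac2N\log\E\sqrt{L_N}$. Consider a centered Gaussian field with covariance $Nc_t(\bq)$, Gibbs average $\langle\cdot\rangle_t$ and normalized partition function $L(t)$. Let $\phi(t)=-\frac2N\log\E\sqrt{L(t)}$. Integration by parts gives
\begin{equation}\label{eq:kah}
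\dot\phi(t)=\tfrac14[\dot c_t(\bq^{12})]_t,\qquad[\,\cdot\,]_t:=\frac{\E\big(\sqrt{L(t)}\,\langle\cdot\rangle_t\big)}{\E\sqrt{L(t)}},
\end{equation}
where $\bq^{ll'}$ is the overlap of replicas $l$ and $l'$.

\paragraph{Lower bound.} We use an adaptive interpolation \cite{BM} with the secant velocity of \cite{CCM}. Fix $\bx\in[0,1]^K$ and $\eps>0$. Consider the field
\[
\sqrt{1-t}\,X(\sigma)+\sum_r\sqrt{Q_r(t)}\sum_{i\in\Lambda_r}z_i\sigma_i,
\]
where the $z_i$ are independent standard Gaussians and
\[
\hat\alpha\dot\bQ=\tfrac12\Delta(\bar\bq+\bx),\qquad\bQ(0)=\eps\mathbf 1,\qquad\bar\bq=[\bq^{12}]_t\in[0,1]^K .
\]
For fixed $N$ the right side is non-negative, bounded, continuous and Lipschitz in $\bQ$. So the solution exists on $[0,1]$ and satisfies $Q_r\ge\eps$.

We first show that the overlaps are asymptotically non-negatively correlated. Under $[\,\cdot\,]_t$ and given $\sigma^1$, the law of the disorder is a log-concave tilt. By gauge invariance, the conditional mean of $\mathcal L_r=N_r^{-1}\sum_{i\in\Lambda_r}z_i\sigma_i^1$ does not depend on $\sigma^1$. So \eqref{eq:conc} shows that $\mathcal L_r$ has variance $\mathcal O(1/N)$. For a bounded function $f$ of $k$ replicas, integration by parts gives
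\[
[f\mathcal L_r]_t=\sqrt{Q_r}\,\Big[f\Big(1+\sum_{l=2}^kq_r^{1l}-(k-\tfrac12)q_r^{1,k+1}\Big)\Big]_t .
\]
Compare this with $[f]_t[\mathcal L_r]_t$, and write $\tilde q_r=q_r-\bar q_r$. Uniformly in $t$,
\[
(k-\tfrac12)[f\tilde q_r^{1,k+1}]_t=\sum_{l=2}^k[f\tilde q_r^{1l}]_t+\mathcal O\big((\eps N)^{-1/2}\big).
\]
Let $c_{rs}=[\tilde q_r^{12}\tilde q_s^{12}]_t$. The cases $k=2,3$ give $[\tilde q_r^{13}\tilde q_s^{12}]_t=\frac23c_{rs}+o(1)$ and $[\tilde q_r^{14}\tilde q_s^{23}]_t=\frac8{15}c_{rs}+o(1)$. Therefore
\[
0\le\frac1{N_rN_s}\sum_{i\in\Lambda_r,j\in\Lambda_s}\big[(\langle\sigma_i\sigma_j\rangle_t-\langle\sigma_i\rangle_t\langle\sigma_j\rangle_t)^2\big]_t=\Big(1-\frac43+\frac8{15}\Big)c_{rs}+o(1).
\]
The coefficient is $1/5$. Since $\Delta_{rs}\ge0$, we obtain $[\xi(\bq^{12})]_t\ge\xi(\bar\bq)-o(1)$.

By \eqref{eq:kah} and the choice of $\dot\bQ$,
\[
4\dot\phi\le(\hat\alpha\dot\bQ,\bar\bq)-\xi(\bar\bq)+o(1)=(\hat\alpha\dot\bQ,\bx)-\xi(\bx)+o(1).
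\]
Also $\phi(1)=\sum_r\alpha_r\chi(Q_r(1))$, and $|\phi(0)-\phi_N|\le\eps/4$ by \eqref{eq:kah}. Integrate over $t$, then let $N\to\infty$ and $\eps\to0$. This shows that $\liminf\phi_N$ is at least the right side of \eqref{eq:var}. At $\bx=\bar\bx$ the infimum is attained at $\bar\bv$, by convexity of $\chi$, and equals $I(\mu)$.

\paragraph{Upper bound.} We compare the system with independent one-species models. Reductions to one species were used for balanced models in \cite{BS,CIM}. Let $S=\{r:\bar x_r>0\}$. Put $b_r=\bar v_r/\bar x_r$ for $r\in S$ and $b_r=1$ otherwise. We claim that
\begin{equation}\label{eq:diag}
(\bq,\Delta\bq)\le\sum_r\alpha_rb_rq_r^2\qquad\text{for all }\bq\in\mathbb R^K .
\end{equation}
For $r\notin S$ we have $\bar v_r=0$, so $\Delta$ does not couple $S$ to its complement. On $S$, the claim follows from $2q_rq_s\le q_r^2\bar x_s/\bar x_r+q_s^2\bar x_r/\bar x_s$. On the complement, it holds because the block of $\hat\alpha^{-1}\Delta$ has spectral radius at most $1$. Otherwise, adding to $\bar\bx$ a small multiple of a non-negative Perron vector of that block would give a subsolution of \eqref{eq:fix}, and iteration would produce a larger solution.

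Interpolate linearly between the covariances given by the two sides of \eqref{eq:diag}. By \eqref{eq:kah}, $\phi_N\le\sum_r\alpha_r\phi^{SK}_{N_r}(b_r)$, where $\phi_N^{SK}(b)$ denotes $\phi_N$ for $K=1$ and $\mu=b$. Proposition \ref{prop:SK} then gives
\[
\limsup_{N\to\infty}\phi_N\le\sum_r\alpha_r\Big(\chi(\bar v_r)-\frac{\bar v_r\bar x_r}8\Big)=I(\mu).
\]
Together with the lower bound, this proves the limit and \eqref{eq:var}.

If the spectral radius is at most $1$, then \eqref{eq:diag} holds with all $b_r=1$, so $I(\mu)=0$. If it exceeds $1$, take for $\bx$ a small multiple of a non-negative Perron vector. The infimum in \eqref{eq:var} is then $\frac18(\bx,(\Delta-\hat\alpha)\bx)+\mathcal O(|\bx|^3)>0$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:rate}, the upper and lower limits in $N$ of
\[
\frac1N\log\E\langle\ind(|\bm|_\infty\le\eps)\rangle_N\qquad\text{and}\qquad\frac1N\log\PP\big(w_N\ge e^{-\eps N}\big)
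\]
all converge to $-I(\mu)$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:reg} with $\nu=\gamma$, and round with respect to the all-plus configuration. Rounding changes $N\xi(\bm)$ by $\mathcal O(\eps N)$, which we absorb in $\omega$. Thus
\[
\E w_N\le\E\langle\ind(|\bm|_\infty\le\eps)\rangle_N\le e^{N\omega(\eps)}\E w_N+\exp(-N\eps^{-1/3}).
\]
By \eqref{eq:rare} and Markov's inequality, $(1-o(1))\E w_N\le\PP(w_N\ge e^{-\eps N})\le e^{\eps N}\E w_N$.
\end{proof}

So $I(\mu)$ is also the cost of drawing a sample in which the free energy barrier at $\bm=0$ is absent.

\begin{remark}\label{rem:typical}
A typical sample behaves differently. Multiply the numerator and the denominator of $w_N$ by $2^{-N}e^{-N\xi(\mathbf 1)/2}$. The numerator is then at most $L_N$, and the denominator has the law of $L_N$ under $L_N\,d\PP$. Two applications of Jensen's inequality give
\[
-\E\log w_N\ge\E[L_N\log L_N]-\E\log L_N\ge-4\log\E\sqrt{L_N}.
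\]
Since $\frac1N\log w_N$ concentrates, the typical barrier per site is at least $2I(\mu)-o(1)$. Throughout the ordered phase, typical samples therefore contribute a vanishing fraction of $\E w_N$.
\end{remark}

\section{Perspectives and conclusions}\label{sec:con}
As explained in \cite{ACCM}, the model with pair interactions describes the recovery of a uniform signal $\sigma^*\in\Sigma_N$ from the observations
\[
y_{ij}=\sqrt{\mu_{rs}/2N}\,\sigma_i^*\sigma_j^*+z_{ij},\qquad(i,j)\in\Lambda_r\times\Lambda_s,
\]
with standard Gaussian noise. Here $L_N$ is the likelihood ratio against pure noise, and $-2\log\E\sqrt{L_N}$ is the R\'enyi divergence of order $1/2$. Theorem \ref{thm:main} thus equates an estimation exponent with a detection exponent. To exponential order, the probability that a posterior sample is orthogonal to the signal is the squared Bhattacharyya coefficient between signal and noise.

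A classical counterpart gives a useful check. Take $2^N$ independent energies of variance $2cN$, the formal limit $p\to\infty$, and put $R=\log2$. Then $-\frac2N\log\E\sqrt{L_N}$ tends to $(\sqrt c-\sqrt R)^2$ for $c/4\le R\le c$, and to $c/2-R$ for $R\le c/4$. These are the two branches of the error exponent for orthogonal signals on the Gaussian channel \cite[Chapter 8]{Gal}. Theorem \ref{thm:main} shows that this relation survives when the energies are correlated.

We have determined the averaged rate function only at $\bm=0$ and in zero field. Other values of $\bm$ remain open, because the quarter turn of Lemma \ref{lem:cond} is then unavailable. External fields and odd interactions are also left open, because $V$ is then no longer an involution preserving $\nu$.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of the Orthogonal States Lemma}\label{app:A}
The idea is to select the center of a state as a continuous function $\varphi(g)$ of the disorder. The quantity $\varphi(g)\cdot U\varphi(Vg)$ is then both concentrated and odd under $V$, so it is small. The Gibbs mean cannot serve as $\varphi$, since it is unstable and may vanish by symmetry. Describing states by their centers follows \cite{Subag}, and reducing the covariance by a linear tilt is in the spirit of \cite{Eldan}.

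\begin{proof}[Proof of Lemma \ref{lem:orth}]
By uniqueness, the Brenier map $T$ commutes with $V$. Replacing $\cH(g,\cdot)$ by $\cH(Tg,\cdot)$, we may assume $\nu=\gamma$. We identify a configuration $\rho$ with the unit vector $x=\rho/\sqrt N$, and set
\[
d(g,g')=\frac1N\max_\rho|\cH(g,\rho)-\cH(g',\rho)|\le\frac{C|g-g'|}{\sqrt N}.
\]
Fix $\delta\in(0,\frac12]$ such that $\sum_r(49\delta^2+2\delta)/(\alpha_r\eps)^2\le\frac12$. Then put
\[
M=e^{2/\delta},\qquad\kappa=\frac\eps{8M^2},\qquad\theta=\frac{\delta^2}M,\qquad n=\lceil2/\theta\rceil .
\]
Call a function of $g$ \emph{stable} if its increments are bounded by $C'(|g-g'|/\sqrt N)^{1/2}$, with $C'$ independent of $N$. If $\gamma(B)$ is bounded away from zero, then \eqref{eq:conc} shows that $\mathrm{dist}(g,B)<N^{1/4}$ with high probability. In particular, a real stable function differs from its median by $o(1)$ with high probability.

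\paragraph{Step 1: a stable substitute for the Gibbs measure.}
For a probability measure $\pi$ on $\Sigma_N$, let $S(\pi)=\pi(xx^{\mathsf T})$. This matrix is positive semi-definite and has trace one. Let $\Pi_g$ be the unique minimizer of
\[
\mathcal F_g(\pi)=\frac1N\mathrm{KL}(\pi\,\|\,\cG_g)+\kappa\|S(\pi)\|_{HS}^2,
\]
and write $S_g=S(\Pi_g)$. Comparison with $\pi=\cG_g$ gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pi_g\,\|\,\cG_g)\le\kappa N .
\end{equation}
By convexity of the relative entropy, $\mathcal F_g(\pi)\ge\mathcal F_g(\Pi_g)+\kappa\|S(\pi)-S_g\|_{HS}^2$. Apply this at $g$ with $\pi=\Pi_{g'}$ and at $g'$ with $\pi=\Pi_g$, and add the two inequalities. The entropies and the normalizations cancel, leaving
\begin{equation}\label{eq:holder}
\|S_g-S_{g'}\|^2_{HS}\le d(g,g')/\kappa .
\end{equation}

\paragraph{Step 2: a component with small covariance.}
Choose measurably a maximizer $u\in\mathbb R^N$ of $\log\Pi_g(e^{u\cdot x})-\delta|u|^2/2$. Let $\pi_g\propto e^{u\cdot x}\Pi_g$, and let $e_g=\pi_g(x)$ be its center. The optimality conditions give $e_g=\delta u$ and $\mathrm{Cov}(\pi_g)\le\delta\,\mathrm{Id}$. In particular $|u|\le1/\delta$, so
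\begin{equation}\label{eq:pure}
\pi_g\le M\Pi_g,\qquad e_ge_g^{\mathsf T}\le S(\pi_g)\le MS_g .
\end{equation}
The map $g\mapsto e_g$ need not be continuous. The next two steps approximate it by a stable map on a set whose measure is bounded below.

\paragraph{Step 3: a spectral gap.}
The ordered eigenvalues of $S_g$ are stable by \eqref{eq:holder}, and all but the first $n$ are smaller than $\theta/2$. The medians of the first $n$ cut $[\theta/2,\theta]$ into at most $n+1$ intervals. Let $J$ be the middle third of the longest one, so that $|J|\ge\theta/(6n+6)$. With high probability $S_g$ has no eigenvalue in $J$. We call such a $g$ \emph{good}.

Let $f$ be continuous, equal to $0$ on the left of $J$, equal to $1$ on its right, and affine on $J$. For every $g$ set $P_g=f(S_g)$. Then $0\le P_g\le\mathrm{Id}$ and
\begin{equation}\label{eq:proj}
\|P_g-P_{g'}\|_{HS}\le|J|^{-1}\|S_g-S_{g'}\|_{HS}\le|J|^{-1}\sqrt{d(g,g')/\kappa}.
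\end{equation}
For good $g$, $P_g$ is an orthogonal projection of rank at most $n$, and $S_g\le\theta$ on its kernel. By \eqref{eq:pure},
\begin{equation}\label{eq:close}
|e_g-P_ge_g|\le\sqrt{M\theta}=\delta .
\end{equation}

\paragraph{Step 4: transport from a base point.}
Let $g^0$ be an independent copy of $g$, and set
\[
g^j=\cos\Big(\frac{j\pi}{2k}\Big)g^0+\sin\Big(\frac{j\pi}{2k}\Big)g,\qquad j=0,\dots,k .
\]
Each $g^j$ has law $\gamma$, and $g^k=g$. With $\beta=\pi/4k$, two consecutive points have the form $a\cos\beta\mp b\sin\beta$, where $a,b$ are independent with law $\gamma$. Given $a$, the difference $\cH(g^j,\rho)-\cH(g^{j-1},\rho)$ is an odd, $2C\beta\sqrt N$-Lipschitz function of $b$. By \eqref{eq:conc} and a union bound over $\rho$,
\[
\PP\big(d(g^{j-1},g^j)>\pi C/k\big)\le2^{N+1}e^{-2N}.
\]
In view of \eqref{eq:proj}, we can fix $k$, independent of $N$, so that the following event has high probability: all the $g^j$ are good, and $\|P_{g^j}-P_{g^{j-1}}\|\le\frac12$ for all $j$. Fix a value of $g^0$ for which its conditional probability is at least $\frac12$.

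On this event the projections all have the same rank. Each $P_{g^j}$ maps the range of $P_{g^{j-1}}$ bijectively onto its own range, with an inverse of norm at most $2$. Hence
\[
P_ge_g=P_{g^k}\cdots P_{g^1}\,y_g\qquad\text{for some }y_g\in\mathrm{Ran}\,P_{g^0}\text{ with }|y_g|\le2^k .
\]
The vector $y_g$ lies in a fixed ball of dimension at most $n$. This ball has a $\delta$-net whose size is bounded independently of $N$. So some point $y$ of the net is within $\delta$ of $y_g$ for all $g$ in a subset $B$ of our event, with $\gamma(B)$ bounded away from zero. Define, for \emph{all} $g$,
\[
\varphi(g)=P_{g^k}\cdots P_{g^1}\,y .
\]
This map is bounded by $2^k$, and it is stable by \eqref{eq:proj}. By \eqref{eq:close}, $|\varphi(g)-e_g|\le2\delta$ for $g\in B$.

\paragraph{Step 5: the symmetry.}
Let $U_r$ be $U$ composed with the coordinate projection on $\Lambda_r$, so that $\alpha_rq_r(\rho,U\rho')=x\cdot U_rx'$. The matrix $U$ is orthogonal, preserves the species and has square $-1$. Hence $U_r$ is antisymmetric. As $V^2=1$, the stable function
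\[
\psi_r(g)=\varphi(g)\cdot U_r\varphi(Vg)
\]
satisfies $\psi_r(Vg)=-\psi_r(g)$. So $0$ is a median of $\psi_r$, and $\psi_r(g)=o(1)$ with high probability.

Also with high probability, there are $g_1,g_2\in B$ within distance $N^{1/4}$ of $g$ and $Vg$ respectively. On these events $e_{g_1}$ and $e_{g_2}$ are within $2\delta+o(1)$ of $\varphi(g)$ and $\varphi(Vg)$. Therefore $|e_{g_1}\cdot U_re_{g_2}|\le7\delta$ for all $r$ and large $N$.

By Step 2, the variance of $x\cdot U_rx'$ under $\pi_{g_1}\otimes\pi_{g_2}$ is at most $2\delta$. By our choice of $\delta$, the set $\mathcal A=\{|\bq(\rho,U\rho')|_\infty\le\eps\}$ has mass at least $\frac12$ under this measure. By \eqref{eq:pure}, it has mass at least $1/(2M^2)$ under $\Pi_{g_1}\otimes\Pi_{g_2}$. The entropy inequality $\Pi(\mathcal A)\log(1/\cG(\mathcal A))\le\mathrm{KL}(\Pi\|\cG)+\log2$ and \eqref{eq:KL} now give
\[
\cG_{g_1}\otimes\cG_{g_2}(\mathcal A)\ge\exp\big(-2M^2(2\kappa N+\log2)\big)=e^{-\eps N/2-\mathcal O(1)} .
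\]
Replacing $(g_1,g_2)$ by $(g,Vg)$ changes every Gibbs weight by a factor $e^{\mathcal O(N^{3/4})}$. This completes the proof.
\end{proof}

\section{Appendix: the SK case}\label{app:B}
Here $K=1$ and $\xi(q)=bq^2/2$.

\begin{proposition}\label{prop:SK}
Suppose that either $v>0$ and $F(v)=v/b$, or $v=0$ and $b=1$. Then
\[
\lim_{N\to\infty}\phi_N^{SK}(b)=\chi(v)-\frac{v^2}{8b}.
\]
\end{proposition}

\begin{proof}
We use two known results. For a non-decreasing right-continuous $\zeta:[0,b]\to[\frac12,1]$, let $\Phi_\zeta$ solve
\[
\partial_t\Phi+\tfrac12\big(\Phi''+\zeta(t)\Phi'^2\big)=0,\qquad\Phi(b,x)=\log\cosh x,
\]
where primes denote derivatives in $x$. The fractional moment formula \cite{Tal}, \cite[Theorem 2.1]{CGKLM}, with exponent $\frac12$ and time rescaled by $b$, reads
\[
-\lim_{N\to\infty}\phi_N^{SK}(b)=\inf_\zeta\mathcal P(\zeta),\qquad\mathcal P(\zeta)=\Phi_\zeta(0,0)-\frac b4-\frac1{2b}\int_0^bt\zeta(t)\,dt .
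\]
By \cite{AC}, with $B$ a Brownian motion,
\begin{equation}\label{eq:AC}
\Phi_\zeta(0,0)=\max_{u}\E\Big[\log\cosh\Big(B_b+\int_0^b\zeta u_t\,dt\Big)-\frac12\int_0^b\zeta u_t^2\,dt\Big],
\end{equation}
where $u$ ranges over progressively measurable processes with $|u|\le1$. The maximum is attained by the martingale $u_t=\Phi_\zeta'(t,Y_t)$, where $dY_t=\zeta u_t\,dt+dB_t$ and $Y_0=0$.

Let $\zeta_0$ equal $\frac12$ on $[0,v)$ and $1$ on $[v,b]$. The Cole--Hopf transformation gives $\Phi_{\zeta_0}(0,0)=b/2-\chi(v)$, so $\mathcal P(\zeta_0)=v^2/8b-\chi(v)$. We must show that $\zeta_0$ is a minimizer.

From now on $Y_t$ and $u_t$ refer to $\zeta_0$, and $\Gamma(t)=\E u_t^2$. Insert this control in \eqref{eq:AC} for a general $\zeta$, and bound $\log\cosh$ below by its tangent at $Y_b$. Since $u_b=\tanh Y_b$ and $u$ is a martingale,
\begin{equation}\label{eq:first}
\mathcal P(\zeta)-\mathcal P(\zeta_0)\ge\frac12\int_0^b(\zeta-\zeta_0)(t)\Big(\Gamma(t)-\frac tb\Big)dt .
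\end{equation}
We have $\zeta\ge\zeta_0$ before $v$ and $\zeta\le\zeta_0$ after $v$. If $v>0$, then $\Gamma(v)=F(v)=v/b$. If $v=0$, then $\Gamma(0)=0$ and $\dot\Gamma(0)=1=1/b$. In both cases \eqref{eq:first} is non-negative provided that $\Gamma(t)/t$ is non-increasing. By It\^o's formula $\dot\Gamma(t)=\E\,\Phi_{\zeta_0}''(t,Y_t)^2$, which is continuous in $t$. It remains to prove that $t\dot\Gamma\le\Gamma$.

\paragraph{The range $0<t\le v$.}
For $a=\pm\frac12$ and $d\ge0$, define $\Psi_\pm(d,x)=\frac1a\log\E\cosh^a(x+z\sqrt d)$. These functions are even in $x$, and their $x$-derivatives are bounded. The third derivative $k=\Psi_\pm'''$ solves
\[
\partial_dk=\tfrac12k''+a\Psi_\pm'k'+3a\Psi_\pm''k,\qquad k(d,0)=0,
\]
and $k(0,x)\le0$ for $x\ge0$. By the maximum principle, $\Psi_\pm'''\le0$ for $x\ge0$. On this half-line $\Psi'_\pm$ is thus concave and bounded, and it vanishes at $0$. Hence it is non-negative there.

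Take $d=v-t$ and $u(x)=\Phi_{\zeta_0}'(t,x)=\Psi_+'(d,x)$. The density of $Y_t$ is proportional to $\exp(\Psi_+(d,x)/2-x^2/2t)$, and its logarithmic derivative is $u/2-x/t$. Integrating the derivative of $u^2/x$ by parts against this density gives
\begin{equation}\label{eq:hardy}
\frac{\Gamma(t)}t-\dot\Gamma(t)=\E\Big[\frac{\tfrac12xu^3-(u-xu')^2}{x^2}\Big|_{x=Y_t}\Big].
\end{equation}
The numerator is even, and we show that it is non-negative for $x>0$. Write $u=\tanh y$. The identity $1\pm\tanh s=e^{\pm s}/\cosh s$ and a shift of the Gaussian variable give
\[
y(x)=x-\tfrac14\big(\Psi_-(d,x+d)-\Psi_-(d,x-d)\big).
\]
As functions of $|x|$, $\Psi_-$ is non-decreasing and $\Psi_-''$ is non-increasing. Hence $0\le y\le x$, and $y$ is convex on $x\ge0$. Since $y(0)=0$, this gives $xy'\ge y$. Using also the concavity of $u$, we obtain
\[
0\le u-xu'\le\tanh y-y\sech^2y .
\]
So it suffices to prove that $(\tanh y-y\sech^2y)^2\le\frac12y\tanh^3y$. With $s=2y$, this is equivalent to the non-negativity of
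\[
s\sinh s\,(\cosh s-1)-4(\sinh s-s)^2=\sum_{j\ge2}\big((j-4)2^{2j-1}+14j\big)\frac{s^{2j}}{(2j)!}.
\]
The brackets equal $12$ for $j=2$ and $10$ for $j=3$, and they are positive for $j\ge4$. So \eqref{eq:hardy} is non-negative.

\paragraph{The range $t>v$.}
Here $dY=\tanh Y\,dt+dB$, and $Y_t$ has density $\cosh(x)p_t(x)$. Up to a constant, $p_t$ is a centered Gaussian convolved with $\cosh^{-1/2}(x)e^{-x^2/2v}$, or with $\delta_0$ if $v=0$. Thus $p_t$ is even and non-increasing in $|x|$. It\^o's formula gives $\ddot\Gamma=\E[4\sech^4Y_t-6\sech^6Y_t]$. Moreover
\[
4\sech^3-6\sech^5\le\tfrac92\sech^3-6\sech^5=-\tfrac32(\sech^3\tanh)' .
\]
Therefore $\ddot\Gamma\le\frac32\int\sech^3(x)\tanh(x)\,p_t'(x)\,dx\le0$. So $t\dot\Gamma-\Gamma$ is non-increasing on $[v,b]$. It is non-positive at $t=v$, which completes the proof.
\end{proof}

\begin{remark}
For $K=1$ the rate has critical exponent $3$. Let $\mu>1$, so that $\bar x>0$. The monotonicity of $\Gamma(t)/t$ gives $1/\mu\le\dot\Gamma(0)=(1-\bar x/2)^2$. Hence $\bar x\to0$ as $\mu\to1_+$. The expansion of $F$ then gives $\bar v\sim\frac23(\mu-1)$ and $I=\chi(\bar v)-\bar vF(\bar v)/8\sim\bar v^3/16$. That is,
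\[
I(\mu)=\frac{(\mu-1)^3}{54}\,(1+o(1)).
\]
\end{remark}

\begin{thebibliography}{99}
\bibitem{ACCM} D. Alberici, F. Camilli, P. Contucci, E. Mingione, \emph{The multi-species mean-field spin-glass on the Nishimori line}, J. Stat. Phys. 182 (2021); arXiv:2007.08891.
\bibitem{DBM} D. Alberici, F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the deep Boltzmann machine on the Nishimori line}, Commun. Math. Phys. 387 (2021).
\bibitem{AL} P. M. Aronow, P. Lopatto, \emph{Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model}, arXiv:2609.09103.
\bibitem{AC} A. Auffinger, W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Commun. Math. Phys. 335 (2015).
\bibitem{BM} J. Barbier, N. Macris, \emph{The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference}, Probab. Theory Relat. Fields 174 (2019).
\bibitem{BS} E. Bates, Y. Sohn, \emph{Balanced multi-species spin glasses}, preprint (2025).
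\bibitem{Caf} L. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Commun. Math. Phys. 214 (2000).
\bibitem{CLT} F. Camilli, P. Contucci, E. Mingione, \emph{Central limit theorem for the overlaps on the Nishimori line}, arXiv:2305.19943.
\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240.
\bibitem{CGKLM} H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, J.-C. Mourrat, \emph{One-sided large deviations for the ground-state energy of spin glasses}, arXiv:2603.06368.
\bibitem{ChenIssa} H.-B. Chen, V. Issa, \emph{Parisi formula and large deviations for mean-field spin glasses with Mattis interactions}, arXiv:2603.12033.
\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.
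\bibitem{ChenPan} W.-K. Chen, D. Panchenko, \emph{An approach to chaos in some mixed $p$-spin models}, Probab. Theory Relat. Fields 157 (2013).
\bibitem{EKJ} A. El Alaoui, F. Krzakala, M. I. Jordan, \emph{Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model}, arXiv:1710.02903.
\bibitem{Eldan} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Relat. Fields 176 (2020).
\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley (1968).
\bibitem{Kondor} I. Kondor, \emph{Parisi's mean-field solution for spin glasses as an analytic continuation in the replica number}, J. Phys. A 16 (1983).
\bibitem{PRT} G. Parisi, F. Ricci-Tersenghi, \emph{A numerical study of the overlap probability distribution and its sample-to-sample fluctuations in a mean-field model}, arXiv:1108.0759.
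\bibitem{PR} G. Parisi, T. Rizzo, \emph{Phase diagram and large deviations in the free-energy of mean-field spin-glasses}, arXiv:0811.1524.
\bibitem{Reeves} G. Reeves, \emph{Information-theoretic limits for the matrix tensor product}, IEEE J. Sel. Areas Inf. Theory 1 (2020).
\bibitem{Subag} E. Subag, \emph{Free energy landscapes in spherical spin glasses}, Duke Math. J. 173 (2024).
\bibitem{Tal} M. Talagrand, \emph{Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis}, J. Stat. Phys. 126 (2007).
\end{thebibliography}

\end{document}
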